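# An Order-Sharp Step-Size Condition and Accelerated Rates for UGNH with Uncoordinated Time-Varying Parameters in an Undirected Network

Claude

*Autonomous unpublished manuscript*

**Abstract:** UGNH is a distributed primal–dual method with Nesterov and heavy-ball momentum, in which every agent may change its parameters at every iteration. We study it on a fixed connected undirected network, for smooth convex local costs with a positive average strong convexity modulus and condition number $\kappa$. Its existing guarantee requires a relative step-size spread $\delta<1/\kappa$ and gives a time constant of at least $\kappa^2$. We prove linear convergence for every spread, under the following conditions. The normalized largest step-size $s$ is small, the average step-size stays away from zero, and the momentum coefficients lie in a short interval below some $\tilde\gamma<1/2$. In addition, $1-2\tilde\gamma$ exceeds $\min\{\delta s^{1/2},\delta^{4/3}s^{1/3}\}$ times a constant determined by the weight matrices. When $\kappa\delta^{4/3}$ is large, a planar cycle shows that this last condition is necessary up to the constant. For fixed weight matrices, large $\kappa$ and step-size ratio $\Phi$, the best worst-case time constant of UGNH therefore has order $\sqrt\kappa+\kappa\Phi\delta^{4/3}$. With suitably chosen weight matrices and parameter spreads of order $1/\sqrt{\kappa\chi}$, where $\chi$ is the network condition number, UGNH attains the optimal order $\sqrt{\kappa\chi}$ without an inner loop.

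**Keywords:** distributed convex optimization; acceleration; uncoordinated step-sizes; linear convergence; lower bound

## 1. Introduction

In sensor networks, formation control and distributed learning, agents minimize an average of private costs by communicating with their neighbors. Ideally, each agent is free to choose its own parameters, and the iteration count grows only like the square root of the condition number $\kappa$. This article determines how far these two aims are compatible for the algorithm UGNH of Lü, Xiong, Zhou and Guan [1].

**Literature Review:** EXTRA [2] and gradient tracking [3] converge linearly with a common constant step-size, and Jakovetić [4] unified them. Constant uncoordinated step-sizes were treated in [5] under a bound on their ratio. Xin and Khan [6] removed that bound and added a small heavy-ball term, without proving acceleration. Step-sizes that vary over both agents and iterations were analyzed in [7,8]; the proof in [8] takes their ratio to be $1+O(1/\kappa)$. With coordinated parameters, accelerated rates are available [9]. The lower bounds of Scaman et al. [10], namely $\sqrt\kappa$ gradient evaluations and $\sqrt{\kappa\chi}$ communication rounds per digit of accuracy, were attained by Kovalev, Salim and Richtárik [11].

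In centralized optimization, the method of [12] remains accelerated under relative gradient errors of order $\kappa^{-1/4}$. Pasechnyuk-Vilensky and Takáč [13] showed that constant-parameter momentum methods need, asymptotically, a look-ahead of at least half a step to accelerate. The triple momentum method [14] lies on this boundary, and so does UGNH. None of these works gives an accelerated distributed rate when step-sizes and momentum coefficients vary over agents and iterations.

**Motivations:** Let $\Phi$ be the ratio of the largest to the smallest step-size, and let $\delta=1-1/\Phi$. The hypotheses of [1, Theorem 1] force $\delta$, the momentum coefficients and the normalized step-sizes all to be smaller than $1/\kappa$. The resulting convergence factor exceeds $1-\kappa^{-2}$ (Remark 1). That theorem thus leaves open whether UGNH accelerates and how much disagreement it tolerates.

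**Statement of Contributions:** Under Assumptions 1–3 below, we prove the following.

- UGNH converges linearly under conditions (4). These do not involve the strong convexity modulus, put no upper bound on $\Phi$, and allow momentum arbitrarily close to $1/2$ (Theorem 1).
- For a specific choice of the weight matrices and parameter spreads $O(1/\sqrt{\kappa\chi})$, the time constant is $O(\sqrt{\kappa\chi})$ (Theorem 2). This extends the optimal communication order of [11] to uncoordinated time-varying parameters.
- The condition in (4) that couples spread and momentum is necessary up to a constant when $\kappa\delta^{4/3}$ is large (Theorem 3). For fixed weight matrices and large $\kappa$, the best worst-case time constant of UGNH is $\Theta(\sqrt\kappa+\kappa\Phi\delta^{4/3})$ (Theorem 4). Hence UGNH keeps the order $\sqrt\kappa$ exactly when $\Phi-1=O(\kappa^{-3/8})$.

**Organization:** Sections 2 and 3 give the problem and the algorithm. Section 4 proves the upper bounds, Section 5 proves the lower bounds, and Section 6 concludes.

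**Basic Notation:** On $(\mathbb R^m)^n$ we use the inner product $\langle u,w\rangle=\frac1n\sum_i u_i^Tw_i$ and its norm. A vector of $\mathbb R^m$ is identified with its $n$-fold copy, called a consensus vector, and $n\times n$ matrices act blockwise. We write $J=\frac1n1_n1_n^T$, $\bar u=Ju$ and $u_\perp=u-\bar u$. Matrix norms are spectral. When the iteration index is omitted, $u=u^t$, $u^+=u^{t+1}$ and $\Delta u=u^+-u$. A convergence factor $\rho<1$ has *time constant* $1/(1-\rho)$.

## 2. Preliminaries

### 2.1. Problem Formulation

A network of $n\ge2$ agents solves
$$\min_{x\in\mathbb R^m} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where only agent $i$ knows $f_i$. The minimizer is denoted by $x^*$. For $y=(y_1,\dots,y_n)$ we put $\nabla F(y)=(\nabla f_i(y_i))_{i=1}^n$.

### 2.2. Assumptions

The setting is that of [1].

**Assumption 1.** *The network is fixed, undirected and connected. The matrix $P$ is symmetric and doubly stochastic, and $p_{ij}>0$ exactly when $i=j$ or $i,j$ are neighbors.*

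**Assumption 2.** *The matrix $\mathcal K$ is symmetric and has $1_n$ as an eigenvector.*

**Assumption 3.** *Each $f_i$ has a $\psi_i$-Lipschitz gradient and is $\mu_i$-strongly convex, where $\mu_i\ge0$ and $\sum_i\mu_i>0$.*

Let $\mathbb L=I-P$, and let $\ell$ be its smallest positive eigenvalue. Set
$$a=\|P-J\|<1,\quad \chi=\|\mathbb L\|/\ell,\quad \tilde\psi=\max_i\psi_i,\quad \bar\mu=\frac1n\sum_i\mu_i,\quad \kappa=\tilde\psi/\bar\mu .$$

## 3. Algorithm Development

### 3.1. UGNH and Related Algorithms

Let $\Gamma_\alpha^t=\mathrm{diag}(\alpha_i^t)$ and $\Gamma_\gamma^t=\mathrm{diag}(\gamma_i^t)$. Starting from arbitrary $x^{-1},x^0,y^0$ and from $z^0=0$, UGNH [1] iterates
$$\begin{aligned}
x^{t+1}&=Py^t-\Gamma_\alpha^t\big(\nabla F(y^t)+z^t\big)+\Gamma_\gamma^t(x^t-x^{t-1}),\\
y^{t+1}&=x^{t+1}+\Gamma_\gamma^t(x^{t+1}-x^t),\\
z^{t+1}&=z^t-\mathbb L\big(\nabla F(y^t)+z^t-\mathcal Ky^t\big).
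\end{aligned}\tag{2}$$
With a common step-size $\alpha$ and no momentum, this is the method of [4]. In that case $\mathcal K=0$ gives gradient tracking and $\mathcal K=P/\alpha$ gives EXTRA. With a common coefficient $\gamma$, the total momentum is $2\gamma$ and the look-ahead is $\gamma$. Acceleration must therefore be sought near $\gamma=1/2$.

### 3.2. The Proposed Parameter Conditions

The agents choose their parameters arbitrarily within bounds
$$0\le\alpha_{\min}\le\alpha_i^t\le\alpha_{\max},\qquad 0\le\gamma_{\min}\le\gamma_i^t\le\tilde\gamma,$$
where $\alpha_{\max}>0$. Define
$$\begin{gathered}
s=\alpha_{\max}\tilde\psi,\quad \nu=\alpha_{\max}\bar\mu,\quad \delta=1-\frac{\alpha_{\min}}{\alpha_{\max}}=1-\frac1\Phi,\quad \lambda=\inf_t\frac1n\sum_i\frac{\alpha_i^t}{\alpha_{\max}},\\
\epsilon=1-2\tilde\gamma,\qquad \xi=\tilde\gamma-\gamma_{\min},\qquad \epsilon_*=\min\{\delta s^{1/2},\ \delta^{4/3}s^{1/3}\}.
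\end{gathered}\tag{3}$$
For a constant $c>0$, we replace conditions (36)–(39) of [1] by
$$\epsilon>0,\qquad\lambda>0,\qquad s\le c,\qquad \xi\le c\,\epsilon\sqrt\lambda,\qquad \epsilon_*\le c\,\epsilon.\tag{4}$$
The value $\delta=1$ is allowed, so a changing set of agents may use the step-size zero.

## 4. Convergence Analysis

Since $P1_n=1_n$ and $\mathbb L\mathcal K1_n=0$, we may translate the problem so that $x^*=0$. Write $\alpha=\alpha_{\max}$, $\gamma=\tilde\gamma$ and $\mathcal A=\Gamma_\alpha^t/\alpha$, and let
$$G(y)=\frac\alpha n\sum_i\big(f_i(y_i)-f_i(0)-\nabla f_i(0)^Ty_i\big).$$
The function $G$ is convex and $s$-smooth, with $G(0)=0$ and $\nabla G(0)=0$. Moreover, $G(Y)\ge\frac\nu2\|Y\|^2$ for consensus vectors $Y$. Put
$$v^t=x^t-x^{t-1},\qquad h=\nabla G(y),\qquad d=\Delta h,\qquad \sigma=\alpha(\nabla F(y)+z).$$
Because $\bar z^t=0$ and $\nabla f(0)=0$, we have $\bar\sigma=\bar h$. For $t\ge1$, (2) becomes
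$$y=x+\Gamma_\gamma^{t-1}v,\qquad x^+=Py-\mathcal A\sigma+\Gamma_\gamma^tv,\qquad \sigma^+=P\sigma+d+\alpha\mathbb L\mathcal Ky_\perp.\tag{5}$$
The initial error is measured by $\Xi=\|x^0-x^*\|^2+\|x^1-x^*\|^2+\|\sigma^1\|^2$.

### 4.1. Supporting Lemmas

**Lemma 1** ([15, Theorem 2.1.5])**.** *For all $u,w$,*
$$\tfrac1{2s}\|\nabla G(u)-\nabla G(w)\|^2\le G(u)-G(w)-\langle\nabla G(w),u-w\rangle\le\tfrac s2\|u-w\|^2 .$$
*In particular, $\|\nabla G(u)\|^2\le2sG(u)$ and $G(u)\le\langle\nabla G(u),u\rangle$.*

The next lemma applies Lemma 1 to consecutive query points, as in the centralized analyses [13,14]. The use of a linearized function value as an inexact model follows [9].

**Lemma 2.** *Let $(X,V)$ be either $(\bar x,\bar v)$ or $(x,v)$, and set*
$$W=\Delta V,\qquad M=\tfrac12(V+V^+),\qquad Y=X+\tfrac12V,\qquad p=y-Y.$$
*Then*
$$\Delta\big(G(y)-\langle h,p\rangle\big)\le\langle h^+,M+W\rangle-\langle d,p\rangle-\tfrac1{2s}\|d\|^2.\tag{6}$$
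*For every sequence $g$ and every number $\beta$,*
$$\langle g^+,M+W\rangle+\Delta\big(\tfrac\beta4\|g\|^2-\langle g,V\rangle\big)=\langle g,M\rangle+\tfrac12\langle\Delta g,W+\beta g\rangle+\tfrac\beta4\|\Delta g\|^2.\tag{7}$$

**Proof of Lemma 2.** Lemma 1 gives $\Delta G(y)\le\langle h^+,\Delta y\rangle-\frac1{2s}\|d\|^2$. Substituting $\Delta y=M+W+\Delta p$ yields (6). Identity (7) follows from $\Delta\langle g,V\rangle=\langle\Delta g,M+W/2\rangle+\langle g,W\rangle$ and $\Delta\|g\|^2=2\langle\Delta g,g\rangle+\|\Delta g\|^2$. □

### 4.2. Main Results

Until Theorem 1 is proved, assume (4) with $c=\vartheta^6$, where $\vartheta\in(0,1/2]$ is chosen later. Take $(X,V)=(\bar x,\bar v)$ in Lemma 2 and put
$$H=\bar h,\quad A=\tfrac1n\operatorname{tr}\mathcal A\in[\lambda,1],\quad b=1-\tfrac\epsilon2,\quad \hat\delta=\max\{\delta,\epsilon\},\quad \zeta=(x_\perp,v_\perp).$$
The letter $C$ denotes positive numbers that are independent of $\vartheta$ and bounded by fixed polynomials in $(1-a)^{-1}$ and $\|\mathcal K\|/\tilde\psi$. Since $|\gamma_i^t-\frac12|\le\epsilon$,
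$$\|y_\perp\|\le\|p\|\le2\|\zeta\|+\epsilon\|V\|.\tag{8}$$
We first describe the motion of the network average.

**Lemma 3.** *We have $0\le A-\lambda\le\hat\delta A$ and*
$$W=-\epsilon V-AH+r,\qquad\text{equivalently}\qquad bW+\epsilon M=r-AH,\tag{9}$$
*where $\|r\|\le2\xi\|v\|+\hat\delta\sqrt A\,\|\sigma_\perp\|$.*

**Proof of Lemma 3.** The diagonal entries $A_i$ of $\mathcal A$ lie in $[1-\hat\delta,1]$, so $0\le A_i-(1-\hat\delta)\le\hat\delta A_i$. Averaging and using $\lambda\ge1-\hat\delta$ gives the first claim. The mean minimizes the mean square deviation, so
$$\frac1n\sum_i(A_i-A)^2\le\frac{\hat\delta^2}n\sum_iA_i^2\le\hat\delta^2A.\tag{10}$$
Averaging (5) gives (9) with
$$r=J(\Gamma_\gamma^{t-1}+\Gamma_\gamma^t-2\gamma I)v-J(\mathcal A-AI)\sigma_\perp .$$
The bound on $r$ follows from (10) and the Cauchy–Schwarz inequality. □

Next we bound the consensus and tracking errors.

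**Lemma 4.** *There is a quadratic form $\mathcal S$ with $\|\zeta\|^2\le\mathcal S(\zeta)\le C\|\zeta\|^2$ such that*
$$\Delta\mathcal S\le-\|\zeta\|^2+C\|e\|^2,\qquad \Delta\|\sigma_\perp\|^2\le-(1-a)\|\sigma_\perp\|^2+C(\|d\|^2+s^2\|p\|^2),$$
*where $\|e\|\le2\xi\|v\|+\|\sigma_\perp\|+\hat\delta\sqrt A\,\|H\|$.*

**Proof of Lemma 4.** By (5), $x_\perp^+=Px_\perp+\gamma(I+P)v_\perp+e$, where
$$e=\big[P(\Gamma_\gamma^{t-1}-\gamma I)v+(\Gamma_\gamma^t-\gamma I)v-\mathcal A\sigma_\perp-(\mathcal A-AI)H\big]_\perp .$$
The bound on $e$ follows from (10). Thus $\zeta^+=\mathcal N\zeta+(e,e)$ for a constant matrix $\mathcal N$.

For an eigenvalue $\theta\in[-a,a]$ of $P$, the corresponding $2\times2$ block of $\mathcal N$ has norm at most $3$ and characteristic polynomial
$$z^2-(\theta+\gamma(1+\theta))z+\gamma(1+\theta).$$
The product of the roots lies in $[0,(1+a)/2]$, and the values of the polynomial at $\pm1$ are at least $1-a$. Nonreal roots therefore have modulus at most $\rho_0=\sqrt{(1+a)/2}$. Real roots satisfy $(1-|z_1|)(1-|z_2|)\ge1-a$, so their moduli are at most $a\le\rho_0$. The Schur triangular form now gives $\|\mathcal N^j\|\le\rho_0^j+3j\rho_0^{j-1}$.

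Define $\mathcal S(\zeta)=2\sum_{j\ge0}\|\mathcal N^j\zeta\|^2$. It has the stated bounds, and $\mathcal S(\mathcal N\zeta)=\mathcal S(\zeta)-2\|\zeta\|^2$. Young's inequality gives the first estimate. For the second, square the inequality $\|\sigma_\perp^+\|\le a\|\sigma_\perp\|+\|d\|+Cs\|p\|$ and use $(au+w)^2\le au^2+w^2/(1-a)$. □

All perturbation terms will be compared with one dissipation $R^2$. Let
$$B=\frac{\hat\delta^2}{\vartheta^2\epsilon},\qquad \Lambda=\frac{1+\hat\delta^2/\epsilon}{\vartheta^4},\qquad \tau=\min\Big\{1,\frac\nu{\epsilon^2}\Big\},$$
$$R^2=\epsilon\|M\|^2+BA\|H\|^2+\tau\epsilon A\,G(Y)+\frac{\|d\|^2}s+\|\zeta\|^2+\Lambda\|\sigma_\perp\|^2 .$$

**Lemma 5.** *The following bounds hold:*
$$\|M\|+\|v\|+\|v^+\|+\tau\epsilon\sqrt A\,\|Y\|\le CR/\sqrt\epsilon,\qquad \|p\|+\|W+\lambda H\|\le CR,\tag{11}$$
$$\hat\delta\sqrt A\,\|H\|\le\vartheta\sqrt\epsilon R,\qquad \|r\|\le C\vartheta^2\sqrt{A\epsilon}\,R,\qquad \|e\|\le C\vartheta R,\tag{12}$$
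$$B\|d\|\le C\vartheta\sqrt\epsilon R,\qquad \Lambda(\|d\|^2+s^2\|p\|^2)\le C\vartheta^2R^2,\qquad B\sqrt s\le\vartheta.\tag{13}$$

**Proof of Lemma 5.** The bounds on $M$, $H$ and $Y$ follow from the definition of $R$ and from $G(Y)\ge\tau\epsilon^2\|Y\|^2/2$. Likewise, $\|\sigma_\perp\|\le\vartheta^2R$ and $\hat\delta\|\sigma_\perp\|\le\vartheta^2\sqrt\epsilon R$. Since $\xi\le c\epsilon\sqrt A$, Lemma 3 gives
$$\|r\|\le\sqrt A\,(2c\epsilon\|v\|+\vartheta^2\sqrt\epsilon R).$$
By (9), $(2-\epsilon)V=2M+AH-r$. Also $A\|H\|\le R/\sqrt\epsilon$, because $\hat\delta\ge\epsilon$. Hence
$$\|v\|\le\|V\|+R\le5R/\sqrt\epsilon+2c\|v\|.$$
This bounds $v$, and then $r$ and $e$. The bounds on $p$ and $W+\lambda H$ follow from (8) and Lemma 3. The bound on $v^+$ follows from $V^+=2M-V$ and $\|\zeta^+\|\le CR$. This proves (11) and (12).

We have both $\|d\|\le\sqrt sR$ and $\|d\|\le s\|\Delta y\|\le CsR/\sqrt\epsilon$. With $\eta=\min\{\sqrt s,s/\sqrt\epsilon\}\in[s,\vartheta^3]$, it follows that $\|d\|+s\|p\|\le C\eta R$. We claim that
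$$\hat\delta^2\eta\le\vartheta^3\epsilon^{3/2},\qquad \hat\delta^2\sqrt s\le\vartheta^3\epsilon .$$
If $\hat\delta=\epsilon$, the claim follows from $\sqrt s\le\vartheta^3$. If $\hat\delta=\delta$, the last condition of (4) gives $\delta\sqrt s\le c\epsilon$ or $\delta^2\sqrt s\le(c\epsilon)^{3/2}$, and either one implies the claim. Consequently $B\eta\le\vartheta\sqrt\epsilon$, $\Lambda\eta^2\le2\vartheta^2$ and $B\sqrt s\le\vartheta$. This proves (13). □

**Theorem 1.** *Let Assumptions 1–3 hold. There is $c\in(0,1)$, depending only on $a$ and $\|\mathcal K\|/\tilde\psi$, such that every parameter sequence satisfying (4) gives*
$$\|x^t-x^*\|^2\le\frac{\Xi}{c^2\nu\epsilon}\Big(1-c\lambda\min\Big\{\epsilon,\frac\nu\epsilon\Big\}\Big)^{t-1},\qquad t\ge1.$$
*Moreover, $1/c$ is bounded by a fixed polynomial in $(1-a)^{-1}$ and $\|\mathcal K\|/\tilde\psi$.*

**Proof of Theorem 1.** Define
$$U=G(y)-\langle h,p\rangle-\langle H,V\rangle+\tfrac\lambda4\|H\|^2,\qquad Q=\epsilon X+(1-\epsilon)V,\qquad w=(1+\tau)\lambda+B\epsilon .$$
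Then $\frac34\le1-\hat\delta+\hat\delta^2\le w\le3\vartheta^{-2}$. Our Lyapunov function is
$$\mathcal E=wU+\tfrac b2\|V\|^2+Bb\langle H,V\rangle+\tfrac\tau2\|Q\|^2+\mathcal S(\zeta)+\Lambda\|\sigma_\perp\|^2 .$$

*Decrease.* Apply (6), and apply (7) with $g=H$ and $\beta=\lambda$. Since $M+W$ is a consensus vector, $h^+$ may be replaced by $H^+$ in (6). Using $\|\Delta H\|\le\|d\|\le\vartheta^3R$ and (11), we obtain
$$w\Delta U\le w\langle H,M\rangle-\tfrac3{8s}\|d\|^2+C\vartheta R^2 .$$
By (9) and Lemma 5,
$$\tfrac b2\Delta\|V\|^2=\langle bW,M\rangle\le-\epsilon\|M\|^2-A\langle H,M\rangle+C\vartheta R^2,$$
$$\begin{aligned}Bb\,\Delta\langle H,V\rangle&=Bb\langle\Delta H,V^+\rangle+B\langle H,\,r-AH-\epsilon M\rangle\\&\le-BA\|H\|^2-B\epsilon\langle H,M\rangle+C\vartheta R^2 .\end{aligned}$$
Next, $\Delta Q=r-AH$ and $\frac12(Q+Q^+)=M+\epsilon Y-\epsilon V$. Lemma 1 gives
$$\langle H,Y\rangle\ge G(y)-\langle h,p\rangle\ge G(Y)-\tfrac s2\|p\|^2 .$$
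Using Lemma 5 and $\epsilon\le\hat\delta$, we find
$$\tfrac\tau2\Delta\|Q\|^2\le-\tau A\langle H,M\rangle-\tau\epsilon A\,G(Y)+C\vartheta R^2 .$$

Now add these four inequalities and those of Lemma 4, the second with weight $\Lambda$. The terms containing $\langle H,M\rangle$ sum to $(1+\tau)(\lambda-A)\langle H,M\rangle$, which is at most $2\hat\delta A\|H\|\|M\|\le2\vartheta R^2$. Therefore
$$\Delta\mathcal E\le-\big(\tfrac38(1-a)-C\vartheta\big)R^2.\tag{14}$$

*Comparison.* Let $N^2=G(Y)+\|V\|^2+\|\zeta\|^2$. By Lemma 1 and (8),
$$\|H\|\le\sqrt{2sG(Y)}+s\|p\|\le C\sqrt sN,\qquad |U-G(Y)|\le C\sqrt sN^2 .$$
We also have $(w+B)\sqrt s\le4\vartheta$. Since $Q=\epsilon Y+(1-\frac32\epsilon)V$, we have $\tau\|Q\|^2\le4G(Y)+2\|V\|^2$. It follows that
$$\big(\tfrac14-C\vartheta\big)N^2\le\mathcal E\le C\vartheta^{-2}\big(N^2+\Lambda\|\sigma_\perp\|^2\big)\le\frac{CR^2}{\vartheta^2\lambda\tau\epsilon}.\tag{15}$$

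Choose $1/\vartheta$ to be a sufficiently large polynomial in $(1-a)^{-1}$ and $\|\mathcal K\|/\tilde\psi$. Then (14) and (15) give $\mathcal E\ge N^2/8$ and $\mathcal E^+\le(1-c\lambda\tau\epsilon)\mathcal E$, where $\tau\epsilon=\min\{\epsilon,\nu/\epsilon\}$. Finally, $\|x\|^2\le CN^2/\nu$, and (15) gives $\mathcal E^1\le C\Xi/(c\epsilon)$. This proves the theorem. □

**Remark 1.** In the notation of [1], conditions (36) and (39) there give $s<\varepsilon_1/\varepsilon_2<1/\kappa$ and $s<\varepsilon_3/\varepsilon_2$. Condition (37) then gives $\tilde\gamma<\nu\varepsilon_2/(2\varepsilon_3)<1/(2\kappa)$, and (38) gives $\delta<1/\kappa$. The certified factor satisfies $\rho(\mathbb H)\ge\mathbb H_{22}\ge1-\nu>1-\kappa^{-2}$. For $\kappa\ge2/c$, all such parameters satisfy (4).

Theorem 1 allows any $\mathcal K$, but its dependence on the network is not optimal. A suitable $\mathcal K$ gives the optimal dependence, at the price of a smaller step-size spread.

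**Theorem 2.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let Assumptions 1 and 3 hold, let $\|\mathbb L\|\le c_0$, and suppose that*
$$\alpha_{\max}=\frac\ell{\tilde\psi},\qquad \epsilon=\sqrt{\frac\ell\kappa},\qquad \mathcal K=\frac{\frac\epsilon2I-\mathbb L}{\alpha_{\max}},\qquad \delta\le\epsilon,\qquad \xi\le c_0\epsilon .$$
*Then $\|x^t-x^*\|^2\le c_0^{-1}\epsilon^{-4}\,\Xi\,(1-c_0\epsilon)^{t-1}$ for $t\ge1$.*

**Proof of Theorem 2.** In this proof $c_0=\vartheta^2$ for a small $\vartheta$, and the constants in $C$ and $O(\cdot)$ are absolute. Note that $s=\ell$, $\nu=\epsilon^2$ and $\epsilon\le\sqrt\ell\le\vartheta$. Write $\langle u,w\rangle_{\mathbb L}=\langle u,\mathbb Lw\rangle$, so that $\|\mathbb Lu\|\le\vartheta\|u\|_{\mathbb L}\le\vartheta^2\|u\|$.

Use Lemma 2 with $(X,V)=(x,v)$. With $\mathbb L^\dagger$ the pseudoinverse, put
$$\Omega=\mathbb L^\dagger(\sigma-h)+y_\perp,\qquad g=\sigma+\mathbb Ly=h+\mathbb L\Omega,\qquad N^2=G(y)+\|v\|^2+\|\Omega\|_{\mathbb L}^2+\|y\|_{\mathbb L}^2 .$$
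Let $r=(\Gamma_\gamma^{t-1}+\Gamma_\gamma^t-2\gamma I)v+(I-\mathcal A)\sigma$. By (5), $\Delta(\sigma-h)=\mathbb L(\frac\epsilon2y-g)$ and
$$W=-\epsilon v-g+r,\qquad \Delta\Omega=(M+2W+e)_\perp,\qquad e:=\tfrac\epsilon2y+\epsilon v-r+\Delta p.\tag{16}$$

Lemma 1 gives $\|h\|^2\le2\ell G(y)$ and $\frac{\epsilon^2}2\|\bar y\|^2\le G(\bar y)\le2G(y)+\ell\|y_\perp\|^2\le2N^2$. Also $\|p\|\le\epsilon\|v\|$. From these facts and (16), we obtain in turn
$$\begin{gathered}
\epsilon\|y\|+\sqrt\ell\,\|\Omega\|\le CN,\qquad \|\sigma\|+\|g\|\le C\vartheta N,\qquad \|r\|\le C\vartheta\epsilon N,\\
\|W+g\|+\|p\|+\|p^+\|+\|e-\tfrac\epsilon2y\|+\|e\|_{\mathbb L}\le C\epsilon N,\\
\|W\|+\|\Delta y-v\|+\|d\|+\|\Delta\Omega\|_{\mathbb L}+\|\Delta g\|\le C\vartheta N,\qquad \|\Delta\Omega\|\le CN .
\end{gathered}$$

Using $v=M-W/2$ and $\Delta\|v\|_{\mathbb L}^2=2\langle M,W\rangle_{\mathbb L}$, we compute
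$$\begin{aligned}
&\Delta\big(\tfrac12\|\Omega\|_{\mathbb L}^2-\langle\Omega,v\rangle_{\mathbb L}+\tfrac74\|v\|_{\mathbb L}^2\big)\\
&\quad=\langle\Omega^+,\Delta\Omega-W\rangle_{\mathbb L}-\tfrac12\|\Delta\Omega\|_{\mathbb L}^2-\langle\Delta\Omega,v\rangle_{\mathbb L}+\tfrac72\langle M,W\rangle_{\mathbb L}\\
&\quad=\langle\mathbb L\Omega^+,M+W\rangle+\tfrac\epsilon2\langle\Omega,y\rangle_{\mathbb L}-\tfrac32\|M\|_{\mathbb L}^2-\|W\|_{\mathbb L}^2+O(\vartheta\epsilon N^2).
\end{aligned}\tag{17}$$
Define
$$\mathcal E_1=G(y)-\langle h,p\rangle+\tfrac12\|\Omega\|_{\mathbb L}^2-\langle\Omega,v\rangle_{\mathbb L}+\tfrac74\|v\|_{\mathbb L}^2+\tfrac14\|g\|^2-\langle g,v\rangle+\tfrac12\|v\|^2 .$$
Combine (6), (17) and (7) with $\beta=1$. Since $\Delta g=d+\mathbb L\Delta\Omega$,
$$\tfrac14\|\Delta g\|^2\le\tfrac12\|d\|^2+C\vartheta^2\big(\|M\|_{\mathbb L}^2+\|W\|_{\mathbb L}^2+\epsilon^2N^2\big).$$
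The negative terms of (6) and (17) absorb this, up to $O(\vartheta\epsilon N^2)$. Moreover, $\langle g,M\rangle+\frac12\Delta\|v\|^2=\langle r-\epsilon v,M\rangle$. Thus
$$\Delta\mathcal E_1\le\epsilon\big(-\|v\|^2+\tfrac12\langle\Omega,y\rangle_{\mathbb L}+C\vartheta N^2\big).$$

Next let
$$\mathcal E_2=\epsilon\langle y,v\rangle+\tfrac{\epsilon^2}2\|y\|^2,\qquad \mathcal E_3=\epsilon\langle\Omega,v\rangle,\qquad \mathcal E_4=\|\Omega-y-v\|_{\mathbb L}^2 .$$
For $\mathcal E_2$ and $\mathcal E_3$, use $\Delta\langle u,v\rangle=\langle\Delta u,v^+\rangle+\langle u,W\rangle$ together with (16) and $\langle h,y\rangle\ge G(y)$. For $\mathcal E_4$, use that $\Delta(\Omega-y-v)$ equals $\frac\epsilon2y+\epsilon v-r$ up to a consensus vector. With $N_0^2=G(y)+\|v\|^2$, this gives
$$\begin{aligned}
\Delta\mathcal E_2&\le\epsilon\big(\|v\|^2-G(y)-\langle\Omega,y\rangle_{\mathbb L}+C\vartheta N^2\big),\\
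\Delta\mathcal E_3&\le\epsilon\big(-\|\Omega\|_{\mathbb L}^2+CNN_0+C\vartheta N^2\big),\\
\Delta\mathcal E_4&\le\epsilon\big(\langle\Omega-y,y\rangle_{\mathbb L}+C\vartheta N^2\big)\le\epsilon\big(\tfrac12\|\Omega\|_{\mathbb L}^2-\tfrac12\|y\|_{\mathbb L}^2+C\vartheta N^2\big).
\end{aligned}$$
Hence, for an absolute constant $C_0\ge2$,
$$\Delta(2\mathcal E_1+\mathcal E_2)\le\epsilon(-N_0^2+C\vartheta N^2),\qquad \Delta(\mathcal E_3+\mathcal E_4)\le\epsilon\big(-\tfrac14N^2+C_0N_0^2+C\vartheta N^2\big).$$
For small $\vartheta$, the function $\mathcal E=C_0(2\mathcal E_1+\mathcal E_2)+\mathcal E_3+\mathcal E_4$ therefore satisfies $\Delta\mathcal E\le-\epsilon N^2/8$.

It remains to compare $\mathcal E$ with $N^2$. We have
$$\begin{aligned}
2\mathcal E_1+\mathcal E_2&\ge2G(y)+\|\Omega\|_{\mathbb L}^2+\tfrac12\|v\|^2-C\vartheta N^2,\\
\mathcal E_3+\mathcal E_4&\ge-\|\Omega\|_{\mathbb L}\|v\|+\tfrac12\|y\|_{\mathbb L}^2-\|\Omega\|_{\mathbb L}^2-C\vartheta N^2 .
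\end{aligned}$$
So $N^2/4\le\mathcal E\le CN^2$ for small $\vartheta$, and $\mathcal E^+\le(1-c_0\epsilon)\mathcal E$. The theorem follows because $\epsilon\|x\|\le CN$, and $N^2\le C\Xi/\ell\le C\Xi/\epsilon^2$ at $t=1$. □

**Remark 2.** Replacing $P$ by $I-c_0\mathbb L/\|\mathbb L\|$ preserves Assumption 1 and $\chi$, and gives $\epsilon=\sqrt{c_0/(\kappa\chi)}$. On every network, UGNH then has time constant $O(\sqrt{\kappa\chi})$, with one gradient evaluation and two communication rounds per iteration. This matches the worst-case communication lower bound of [10].

## 5. Worst-Case Examples

In this section all agents have the same cost, initial state and parameters, with $\gamma_i^t=\gamma=\tilde\gamma$. Then $z^t=0$ for every $P$ and $\mathcal K$. With $\phi=\alpha_{\max}f$ and $A_t=\alpha_i^t/\alpha_{\max}$, (2) reduces for $t\ge1$ to
$$X^{t+1}=X^t+2\gamma\,DX^t-A_t\nabla\phi(Y^t),\qquad Y^t=X^t+\gamma\,DX^t,\tag{18}$$
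where $Du^t=u^t-u^{t-1}$.

Our construction draws on three known ideas: planar cycles for momentum methods [16], convex interpolation [17], and parametric resonance [18].

**Theorem 3.** *There are absolute constants $c_1,C_1>0$ with the following property. Suppose that*
$$0<s\le2,\qquad \kappa\delta^{4/3}\ge C_1,\qquad 0\le\epsilon\le c_1\epsilon_* .$$
*Then there are a $\tilde\psi$-smooth, $\bar\mu$-strongly convex cost on $\mathbb R^2$, step-sizes in $[\alpha_{\min},\alpha_{\max}]$ and an initial state for which UGNH with momentum $\tilde\gamma$ has a nonconstant periodic trajectory. This holds for all $P$ and $\mathcal K$ satisfying Assumptions 1 and 2.*

**Proof of Theorem 3.** Let $\vartheta$ be a small absolute constant, and set $c_1=\vartheta^3/2$ and $C_1=16\vartheta^{-4}$. The constants in $C$ and $O(\cdot)$ are absolute and independent of $\vartheta$.

Put $\omega_*=\epsilon_*/\delta=\min\{s^{1/2},(\delta s)^{1/3}\}$. Choose an integer $K$ such that $\omega=2\pi/K$ lies in $[\vartheta\omega_*/2,\vartheta\omega_*]$. Since $\omega_*\ge\frac12s^{1/2}\delta^{1/3}$ and $\nu\le s\delta^{4/3}/C_1$,
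$$\omega^2\le\vartheta^2s,\qquad \nu\le\vartheta^2\omega^2,\qquad \max\{\epsilon,\ \nu,\ \omega^4/s\}\le\vartheta^2\delta\omega.\tag{19}$$

*The orbit.* For $\varrho\in[0,\vartheta\delta]$, set
$$E^t=(2\cos\omega t,\ \sin\omega t),\qquad H^t=(1+\varrho)\omega^2E^t,\qquad A_t=\frac{1+\varrho\sin2\omega t}{1+\varrho}\in[1-\delta,1].$$
Then
$$\omega^{-2}A_tH^t=E^t+\varrho\big(\sin\omega t+\sin3\omega t,\ \tfrac12\cos\omega t-\tfrac12\cos3\omega t\big).$$
Replace $\nabla\phi(Y^t)$ by $H^t$ in (18), and let $X^t,Y^t$ be the solution containing only the frequencies $\omega$ and $3\omega$. A component $e^{\mathrm i\varphi t}$ of $A_tH^t$ contributes $S(\varphi)e^{\mathrm i\varphi t}$ to $DY^t$, where
$$S(\varphi)=\frac{1+\gamma(1-e^{-\mathrm i\varphi})}{1-\epsilon-e^{\mathrm i\varphi}}=\frac{\mathrm i}\varphi\,(1+O(\vartheta)),\qquad \varphi\in\{\omega,3\omega\}.$$
With $u=1-e^{-\mathrm i\omega}$, the identity $\operatorname{Re}u=|u|^2/2$ gives
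$$\operatorname{Re}S(\omega)=\frac{-\epsilon+\frac12\epsilon(1-\gamma)|u|^2+\frac12\gamma|u|^4}{|u-\epsilon|^2}\in\Big[-\frac{2\epsilon}{\omega^2},\ \frac{\omega^2}2\Big].\tag{20}$$
Define $g^t=H^t-\nu Y^t$ and $Z^t=Y^t-4g^t/s$. By (19),
$$DY^t,\quad \omega^{-2}Dg^t,\quad DZ^t,\quad DE^{t+1}\quad\text{all equal}\quad DE^t+O(\vartheta\omega).\tag{21}$$

*The amplitude.* Let $\operatorname{av}$ denote the average over a period, and let $\mathcal I(\varrho)=\operatorname{av}\langle g^t,DZ^t\rangle$. Orthogonality of the harmonics gives
$$\mathcal I(\varrho)=(1+\varrho)\omega^4\Big(\frac52\operatorname{Re}S(\omega)+\frac{3\varrho}4\operatorname{Im}S(\omega)\Big)-\frac\nu2\operatorname{av}\|DY^t\|^2-\frac2s\operatorname{av}\|Dg^t\|^2 .$$
By (21), $\operatorname{av}\|Dg^t\|^2=\frac52\omega^6(1+O(\vartheta))$. Since $s\le2$, (20) shows that $\mathcal I(0)<0$. On the other hand, (19) and (20) give
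$$\mathcal I(\vartheta\delta)\ge\tfrac12\vartheta\delta\omega^3-C\omega^2(\epsilon+\nu+\omega^4/s)>0 .$$
By continuity we can fix $\varrho$ with $\mathcal I(\varrho)=0$. Summation by parts gives $\operatorname{av}\langle Dg^{t+1},Z^t\rangle=0$. Hence there is a $K$-periodic sequence $\beta_t$ with $\beta_{t+1}-\beta_t=\langle Dg^{t+1},Z^t\rangle$.

*Convexity.* Let $\phi_0(Z)=\max_j\{\langle g^j,Z\rangle-\beta_j\}$. We show that at $Z^t$ the maximum is attained by $j=t$. By periodicity it suffices to take $j=t+k$ with $|k|\le K/2$ and to prove
$$\beta_j-\beta_t-\langle g^j-g^t,Z^t\rangle\ge0.\tag{22}$$
The left side is the sum of $\langle Dg^{i+1},DZ^l\rangle$ over $t<l\le i<j$ if $k\ge0$, and over $j\le i<l\le t$ if $k<0$. In both cases there are $k(k-1)/2$ terms.

Replace $g^i$ by $\omega^2E^i$ and $Z^l$ by $\frac12(E^l+E^{l+1})$. By (21), each term changes by $O(\vartheta\omega^4)$. The new sum telescopes to
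$$\frac{\omega^2}2\langle E^j-E^t,\ E^j-E^{t+1}\rangle=2\omega^2\sin\frac{k\omega}2\,\sin\frac{(k-1)\omega}2\,\big\langle\mathbf t(\theta),\mathbf t(\theta+\tfrac\omega2)\big\rangle,$$
where $\mathbf t(\theta)=(-2\sin\theta,\cos\theta)$ and $\theta=\omega(j+t)/2$. The last inner product is at least $1/2$, and $\sin x/x\ge1/2$ for $|x|\le(\pi+\omega)/2$. So the left side of (22) is at least $k(k-1)\omega^4(\frac1{16}-C\vartheta)\ge0$. Thus $g^t$ is a subgradient of $\phi_0$ at $Z^t$.

*The cost.* The Moreau envelope $\phi_1(Y)=\min_Z\{\phi_0(Z)+\frac s8\|Y-Z\|^2\}$ is convex and $(s/4)$-smooth. Since $Y^t=Z^t+4g^t/s$, it satisfies $\nabla\phi_1(Y^t)=g^t$. Therefore $\phi=\phi_1+\frac\nu2\|\cdot\|^2$ is $\nu$-strongly convex and $s$-smooth, with $\nabla\phi(Y^t)=H^t$.

Take $f_i=\phi/\alpha_{\max}$ and start every agent from $X^{-1},X^0,Y^0$. UGNH then follows the periodic sequence $X^t$, which is nonconstant by (21). □

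We can now determine the cost of uncoordinated step-sizes. Fix $P,\mathcal K,\tilde\psi,\bar\mu$ and $\Phi\in[1,\infty)$. A *tuning* is a choice of $\alpha_{\max}>0$ and $0\le\gamma_{\min}\le\tilde\gamma$, with $\alpha_{\min}=\alpha_{\max}/\Phi$. Its worst-case factor $\rho$ is the supremum of $\limsup_t\|x^t-x^*\|^{1/t}$ over all dimensions, costs satisfying Assumption 3, initial states, and parameter sequences within these bounds. Put $T=1/(1-\rho)$ if $\rho<1$, and $T=\infty$ otherwise. Let $T^*$ be the infimum of $T$ over all tunings.

**Theorem 4.** *Let Assumptions 1–3 hold, and let $c$ be the constant of Theorem 1. There is an absolute constant $c_2>0$ such that, for $\kappa\ge3C_1$,*
$$c_2\big(\sqrt\kappa+\kappa\Phi\delta^{4/3}\big)\le T^*\le6c^{-4}\big(\sqrt\kappa+\kappa\Phi\delta^{4/3}\big).$$
*The upper bound holds for all $\kappa\ge1$, with any tuning such that*
$$s=c^3,\qquad \epsilon=\max\{\kappa^{-1/2},\delta^{4/3}\},\qquad \xi\le c\epsilon/\sqrt\Phi.\tag{23}$$

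**Proof of Theorem 4.** Since $\lambda\ge1/\Phi$, the tuning (23) satisfies (4). Also $\nu/\epsilon=c^3/(\kappa\epsilon)\le\epsilon$. Theorem 1 gives
$$T\le2c^{-4}\Phi\max\{\sqrt\kappa,\ \kappa\delta^{4/3}\}.$$
If $\Phi\le2$, then $\Phi\sqrt\kappa\le2\sqrt\kappa$. Otherwise $\delta^{4/3}>1/3$ and $\Phi\sqrt\kappa\le3\kappa\Phi\delta^{4/3}$. This proves the upper bound.

For the lower bound, take any tuning with $\rho<1$. Consider a scalar quadratic and a constant step-size, and let $q$ be the product of the step-size and the curvature. The characteristic polynomial of (18) is
$$\pi_q(z)=z^2-\big(1+2\gamma-q(1+\gamma)\big)z+\gamma(2-q),$$
and its roots $z_1,z_2$ have modulus at most $\rho$. For $q=s$, the inequality $\pi_s(-1)=(1+2\gamma)(2-s)>0$ shows that $s<2$.

Now let $q=\alpha_{\min}\bar\mu=s/(\kappa\Phi)$. From $z_1z_2\le\rho$ and $\pi_q'(1)/\pi_q(1)=\sum_j(1-z_j)^{-1}\le2T$, we get
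$$\frac1T\le1-\gamma(2-q)=\epsilon+\gamma q,\qquad \epsilon+(1+\gamma)q\le2qT.\tag{24}$$
Hence $T\ge(2q)^{-1/2}\ge\sqrt\kappa/2$. It remains to bound $T$ below by a multiple of $\kappa\Phi\delta^{4/3}$.

- If $\epsilon<0$, the first inequality of (24) gives $1/T\le q/2$. So $T\ge\kappa\Phi$.
- If $\epsilon\ge0$ and $\kappa\delta^{4/3}\ge C_1$, Theorem 3 forces $\epsilon>c_1\epsilon_*\ge c_1s\delta^{4/3}/2$. Then (24) gives $T\ge\epsilon/(2q)\ge c_1\kappa\Phi\delta^{4/3}/4$.
- If $\kappa\delta^{4/3}<C_1$, then $\delta^{4/3}<1/3$ and $\Phi<2$. So $\kappa\Phi\delta^{4/3}\le2C_1\le2C_1T$.

These cases prove the lower bound. □

The Chebyshev mixing of [10] removes the network from the constant.

**Corollary 1.** *Let Assumptions 1 and 3 hold. Take $\mathcal K=0$ and replace $P$ by a suitable polynomial in $P$ of degree at most $\lceil\sqrt\chi\rceil$. Then Theorem 4 holds with absolute constants. In particular, if $\Phi-1=O(\kappa^{-3/8})$, each further digit of accuracy asymptotically costs $O(\sqrt\kappa)$ gradient evaluations per agent and $O(\sqrt{\kappa\chi})$ communication rounds.*

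**Proof of Corollary 1.** Let $k=\lceil\sqrt\chi\rceil$. Let $\pi$ be the Chebyshev polynomial of degree $k$ for $[\ell,\|\mathbb L\|]$, normalized by $\pi(0)=1$; for $\chi=1$ take $\pi(x)=1-x/\ell$. On that interval,
$$|\pi|\le2\Big(\frac{\sqrt\chi-1}{\sqrt\chi+1}\Big)^k\le2e^{-2}<\frac12 .$$
The proofs of Theorems 1, 3 and 4 use only that $P$ is symmetric, $P1_n=1_n$ and $a<1$. They therefore apply to $\pi(\mathbb L)$, for which $a\le1/2$. □

## 6. Conclusions

On a fixed undirected network and for large $\kappa$, the best worst-case time constant of UGNH has order $\sqrt\kappa+\kappa\Phi\delta^{4/3}$. It is of accelerated order exactly when $\Phi-1=O(\kappa^{-3/8})$. With the weights of Theorem 2 and spreads $O(1/\sqrt{\kappa\chi})$, the iteration (2) also attains the optimal communication order.

The lower bounds concern UGNH, not all distributed methods. We have not computed numerical values for the constants, and we have not shown that the restriction on the momentum spread $\xi$ or the spreads in Theorem 2 are sharp. These questions, and the extension to directed or time-varying networks, are left for future work.
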